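\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\topp}{\operatorname{top}}
\newcommand{\tail}{\operatorname{tail}}
\newcommand{\boproof}{\textbf{Proof.} }
\newcommand{\eoproof}{\hspace*{\fill}$\square$\vspace{5pt}}

\begin{document}
\setlength{\parindent}{0pt}\setlength{\parskip}{2ex plus 0.4ex minus 0.4ex}

\title{A polynomial-time algorithm for $N$-fold $4$-block programs with stochastic dominance constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known algorithms for $N$-fold $4$-block integer programs need a bounded number of linking constraints. A second-order stochastic dominance constraint adds one linking constraint for every value of the benchmark, and Hemmecke, K\"oppe and Weismantel treated it for a fixed number of such values. We show that, for fixed blocks, separable convex $4$-block programs with a dominance constraint against an arbitrary benchmark are solvable in polynomial time. The algorithm extends to mixed-integer programs with integer data, and to the minimization of spectral risk measures. Its basis is a structural theorem: up to a constant error, the optimal ranking of the scenarios is a chain in a small family of sets that can be computed in advance. We also determine the limits of the result. First-order dominance, third-order dominance, two dominance constraints, and general probabilities each make the problem NP-hard. Moreover, in contrast to plain $4$-block programs, the problem is W[1]-hard in the size of the blocks' entries.
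\end{abstract}

\section{Introduction}

For $v,v'\in\R^n$ write $v\sqsubseteq v'$ if $v_jv'_j\ge0$ and $|v_j|\le|v'_j|$ for all $j$. The \emph{Graver basis} of an integer matrix consists of the $\sqsubseteq$-minimal nonzero integer vectors in its kernel. Those of inclusion-minimal support are its \emph{circuits}. Bounds on these vectors led to polynomial-time algorithms for $N$-fold and two-stage stochastic integer programs \cite{DHOW,HS,Theory}. Hemmecke, K\"oppe and Weismantel \cite{HKW} united the two classes in the \emph{$N$-fold $4$-block matrix}
\[
E=\begin{pmatrix}C&D&\cdots&D\\ B&A&&\\ \vdots&&\ddots&\\ B&&&A\end{pmatrix},
\]
where $A\in\Z^{d_A\times n_A}$, $B\in\Z^{d_A\times n_B}$, $C\in\Z^{d_C\times n_B}$ and $D\in\Z^{d_C\times n_A}$. They gave a polynomial-time algorithm for fixed blocks, and extended it to separable convex objectives in \cite{HKW2}. Building on \cite{CKLPP,ER,Lig}, Jansen, Ohnesorge and Wambsganz \cite{JOW} and Kouteck\'y, Lassota and Ligthart \cite{KLL} recently proved that the problem is fixed-parameter tractable.

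In all of this work the number $d_C$ of linking rows is a constant or a parameter. This restriction is visible in one of the two applications in \cite{HKW}, stochastic programs with a dominance constraint \cite{DR,GGS}. There the benchmark may take only a fixed number $K$ of values. A natural benchmark, however, is the performance of a reference decision on the same $N$ scenarios, and then $K$ grows with $N$. In this paper we remove the restriction for general $4$-block programs.

Put $n=n_B+Nn_A$ and $[N]=\{1,\dots,N\}$, and write $z=(x,y_1,\dots,y_N)\in\R^n$. The $y_i$ are the \emph{bricks}, or scenarios. The \emph{outcome} $t_i=t(y_i)$ of a brick is its first coordinate, which we regard as a loss. Brick $i$ has a weight $w_i\in\{1,\dots,W\}$ and probability $w_i/\Omega$, where $\Omega=\sum_iw_i$. The case $W=1$ is that of equal probabilities.

The resulting random loss $T$ \emph{dominates} a benchmark loss $T_0$ \emph{in the second order} if $\Ex(T-a)_+\le\Ex(T_0-a)_+$ for all $a\in\R$. If $T_0$ takes the values $a_1,\dots,a_K$, it suffices to test these \cite{DR}. With $\beta_k=\Omega\,\Ex(T_0-a_k)_+$ the condition becomes
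\begin{equation}\label{dom}
\sum_{i=1}^Nw_i(t_i-a_k)_+\le\beta_k\qquad(k=1,\dots,K).
\end{equation}
We allow arbitrary rational numbers $a_k$ and $\beta_k\ge0$ in \eqref{dom}.

Risk may also enter the objective. List each $t_i$ exactly $w_i$ times, and let $\topp_j(t)$ be the sum of the $j$ largest entries of the list. A \emph{spectral risk function} is $\rho(t)=\sum_{j=1}^\Omega\gamma_j\topp_j(t)$ with $\gamma_j\in\Z_+$. Up to scaling, these are the rational mixtures of conditional values-at-risk. We study
\[
{\rm(P)}\qquad\min\{f(z)+\rho(t):\ Ez=b,\ \ l\le z\le u,\ \ \eqref{dom}\text{ holds},\ \ z_j\in\Z\text{ for }j\in I\}.
\]
The vectors $b,l,u$ are integral and $f(z)=\sum_jf_j(z_j)$. Each $f_j$ is convex, integral at integers, and linear between consecutive integers. It is given by an evaluation oracle, and $\hat f$ bounds $|f_j|$ on $[l_j,u_j]$. The \emph{encoding length} is that of $(b,l,u,a,\beta,\gamma,\hat f)$.

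{\bf Example.} Let $W=1$. The usual linearization of \eqref{dom} is $v_{ik}\ge t_i-a_k$, $v_{ik}\ge0$, $\sum_iv_{ik}\le\beta_k$. Its incidence graph contains a subdivided complete bipartite graph with sides of sizes $N$ and $K$, so its treewidth is unbounded. Now keep the matrix, but let the right-hand side $a_k$ depend on $i$ as well. Given a graph on $[N]$, let $k$ run over its edges. Put $a_{ik}=0$ if $i\in k$ and $a_{ik}=1$ otherwise, and put $\beta_k=1$. The feasible vectors $t\in\{0,1\}^N$ are then the stable sets. So, unless P $=$ NP, no theorem whose hypotheses concern only this matrix can show that (P) is tractable. \eoproof

The main theorem shows that (P) is tractable nevertheless.

\begin{theorem}\label{main}
Fix $A,B,C,D$ and $W$. In each of the following cases, one can find an optimal solution of {\rm(P)}, or prove infeasibility, in time polynomial in $N$, $K$ and the encoding length.
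\begin{itemize}
\item[(a)] All variables are integer and $\rho=0$.
\item[(b)] The set $I$ is arbitrary, all $a_k$ and $\beta_k$ are integers, and $\rho=0$.
\item[(c)] All variables are integer, $\rho$ is arbitrary, and $K=0$.
\end{itemize}
\end{theorem}

Apart from the oracle model, the case $K=0$, $\rho=0$ of (a) is the problem of \cite{HKW,HKW2}. Without the blocks, (a) is a separable convex problem over a polymatroid, which greedy methods solve \cite{Gro}. The blocks change the situation, because a brick can impose congruences on its outcome. To our knowledge, Theorem \ref{main} is new even for $N$-fold programs with linear $f$.

The algorithm rests on two structural facts. For a positive integer $q$, let ${\rm(P)}_q$ denote (P) with the extra condition $z\in\frac1q\Z^n$. Put $R=\max\{1,\|u-l\|_\infty\}$.

\begin{theorem}\label{structure}
Fix $A,B,C,D$ and $W$.
\begin{itemize}
\item[(a)] Let {\rm(P)} be feasible, and let $\rho=0$ or $K=0$. Every optimal solution of the continuous relaxation lies within $\ell_\infty$-distance $N^{O(1)}$ of an optimal solution of {\rm(P)}.
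\item[(b)] There is a constant $L\in\Z_+$ with the following property. In time polynomial in $N$, $R$, $q$ and the encoding length, one can compute a family $\F$ of subsets of $[N]$ such that, if ${\rm(P)}_q$ is feasible, some optimal solution admits sets $S(v)\in\F$, $v\in\Z$, with
\[
S(v+1)\subseteq S(v)\quad\text{and}\quad\{i:t_i\ge v\}\subseteq S(v)\subseteq\{i:t_i>v-L\}.
\]
\end{itemize}
\end{theorem}

Part (b) is the central step. If the order of the outcomes were known, a dynamic program could check \eqref{dom} from the largest outcome downwards. Part (b) replaces the $N!$ possible orders by chains in a family of polynomial size. This family does not depend on the benchmark.

The next theorem shows that the main hypotheses of Theorem \ref{main} are needed. Dominance of \emph{first order} means $\Pr(T>a)\le\Pr(T_0>a)$ for all $a$. Dominance of \emph{third order} means $\Ex(T-a)_+^2\le\Ex(T_0-a)_+^2$ for all $a$.

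\begin{theorem}\label{hard}
Let all variables be integer and let $f$ be linear. Unless stated otherwise, let $W=1$ and $\rho=0$. For suitable fixed blocks, each of the following versions of {\rm(P)} is NP-hard.
\begin{itemize}
\item[(a)] Every brick has two outcomes, and each of the two is subject to a dominance constraint.
\item[(b)] The weights are not bounded by a constant, but are given in unary.
\item[(c)] Both \eqref{dom} and a spectral risk function are present.
\item[(d)] Dominance is of first order, or of third order.
\end{itemize}
Moreover:
\begin{itemize}
\item[(e)] For $A=(-1,1,2,3,6,7,8,6d)$ and void $B,C,D$, problem {\rm(P)} is W[1]-hard with parameter $d$.
\end{itemize}
\end{theorem}

The degree of our polynomial is large and depends on the entries of the blocks. By (e), some such dependence is unavoidable unless FPT $=$ W[1]. In particular, the fixed-parameter results of \cite{JOW,KLL} do not extend to (P).

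Several ingredients of the proofs come from earlier work. The proximity argument follows \cite{CGST,HoSh}, as applied to $4$-block programs in \cite{HKW2}. Transfers from a large outcome to a small one are the classical tool of majorization theory \cite{MOA}. Steps of a common length are related to the residue arguments of \cite{CKLPP,ER,Lig}, and searching for a few cheapest moves is familiar from $N$-fold augmentation \cite{HOR}. Transportation formulations of dominance appear in \cite{Lue}. The new ingredients are Theorem \ref{structure}(b), the algorithm built on it, and the circuit bound in Lemma \ref{circuits}.

Section \ref{apps} gives two applications, and Section \ref{proofs} contains the proofs.

\section{Applications}\label{apps}

We use two modeling devices. First, any fixed integer linear form in $(x,y_i)$ can serve as the outcome, at the price of one more variable and row per brick. Second, the bricks may be of finitely many fixed types. To achieve this, give every brick the columns and rows of all types. Switch off unwanted columns by zero bounds, and unwanted rows by slack variables with wide bounds.

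\subsection{Stochastic programs with dominance constraints}

Consider a bounded two-stage program with recourse equations $Bx+Ay_i=b_i$ and probabilities $w_i/\Omega$. The random loss $c^\intercal x+d^\intercal y_i$ must dominate a benchmark with $K$ values. The objective is a first-stage cost plus an expected recourse cost, which may be unrelated to the loss. We also allow side constraints $Cx+\sum_iDy_i=b_0$, such as budgets on the average use of resources.

\begin{theorem}
Fix $W$ and integral $A,B,C,D,c,d$. The pure integer version of this problem is solvable in time polynomial in $N$, $K$ and the encoding length. So is the mixed-integer version, provided that the benchmark takes integer values on the same $N$ scenarios.
\end{theorem}

\boproof Take the loss as the outcome and apply Theorem \ref{main}(a) or (b). In the second case the $a_k$ and $\beta_k$ are integers. \eoproof

The model of Gollmer, Gotzes and Schultz \cite{GGS} is the case without recourse costs and side constraints. Their formulation has one copy of $y_i$ for each $k$, but the copy of least loss serves for all $k$. It was solved in \cite{HKW} for fixed $K$, integer variables and equal probabilities. In that special model each scenario simply minimizes its loss once $x$ is chosen, so for integer $x$ the periodic convexity of \cite{ER,Lig} offers another approach. With recourse costs or side constraints, as in the risk-constrained models of \cite{NMK}, the scenarios compete and no longer decouple.

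\subsection{Risk-averse and equitable multi-commodity flows}

Fix a network, and route a variable number of commodities through it by bounded integer flows with linear costs. In the \emph{stochastic} version of \cite{HKW}, the capacities are drawn from a list of equally likely scenarios. Excess flow is penalized at fixed nonnegative integer rates, and the outcome of a scenario is its penalty. In the \emph{equitable} version, the capacities are known. The outcome of a commodity is the total length of its flow, for fixed integer arc lengths. Here \eqref{dom} can express that the new routing is at least as good as a given one in the generalized Lorenz order, and $\rho$ is a generalized Gini objective.

\begin{theorem}
In both versions one can minimize the total cost subject to \eqref{dom}, or the total cost plus a spectral risk function, in time polynomial in the numbers of commodities, scenarios and benchmark values and in the encoding length.
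\end{theorem}

\boproof Use one brick per commodity, and linking rows stating that $x$ is the total flow. In the equitable version, bound $x$ by the capacities. In the stochastic version, add one brick per scenario, with equations $x+\text{slack}-\text{excess}=\text{capacity}$. Fix the outcomes of the commodity bricks at a negative integer below all $a_k$, and let $\gamma_j=0$ when $j$ exceeds the number of scenarios. The commodity bricks then affect neither \eqref{dom} nor $\rho$. Apply Theorem \ref{main}(a) or (c). \eoproof

\section{Proof of main results}\label{proofs}

Constants may depend on $A,B,C,D$ and $W$. We use two standard facts.
\begin{itemize}
\item[(F1)] A real kernel vector $v$ of an integer matrix with $m$ columns is a sum of at most $m$ terms $\lambda c\sqsubseteq v$, where $\lambda>0$ and $c$ is a circuit.
\item[(F2)] If $\Phi$ is separable convex, possibly with the value $+\infty$, and $h\sqsubseteq z'-z$, then $\Phi(z+h)+\Phi(z'-h)\le\Phi(z)+\Phi(z')$.
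\end{itemize}

We begin by showing that the polynomial norm bound of \cite{HKW} survives when the outcomes are coupled through an arbitrary totally unimodular matrix. Let $U$ be totally unimodular with $N+p$ columns, and let $m_1,\dots,m_N\in\{1,\dots,W\}$. Let $\hat E$ be the matrix of the system
\[
Ez=0,\qquad U(m_1t_1,\dots,m_Nt_N,\mu)^\intercal=0
\]
in the $\hat n=n+p$ variables $(z,\mu)$.

\begin{lemma}\label{circuits}
There is a number $\Gamma=O(\hat n^{2(n_B+d_C)})$ such that:
\begin{itemize}
\item[(a)] every circuit of $\hat E$ has $\ell_\infty$-norm at most $\Gamma$;
\item[(b)] if $\zeta$ is supported on linearly independent columns of $\hat E$ and $\hat E\zeta$ is integral, then $q\zeta$ is integral for some integer $1\le q\le\Gamma$.
\end{itemize}
\end{lemma}

\boproof Let $J$ be a set of columns, with parts $J_0,J_1,\dots,J_N$ in $x,y_1,\dots,y_N$. Consider the space of all $(z,\mu)$ supported in $J$ that satisfy the brick equations $Bx+Ay_i=0$. It has a basis consisting of:
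\begin{itemize}
\item at most $n_B$ \emph{global} vectors with $\mu=0$, whose $x$-parts form a basis of the projection of the space to $x$;
\item for each $i$, \emph{local} vectors supported in brick $i$, which form a basis of the kernel of the columns $J_i$ of $A$, and of which at most one has a nonzero outcome;
\item multiples of the unit vectors of the $\mu$-coordinates in $J$.
\end{itemize}
The projection to $x$ depends only on $J_0$ and on which subsets of $[n_A]$ occur among the $J_i$. In a global vector, bricks with equal $J_i$ can be given equal entries. So there are only finitely many cases, independently of $N$, and the basis can be chosen integral with entries $O(1)$. After scaling, there is a constant $M_0\in\Z_{>0}$ such that the global vectors and the unit vectors are multiplied by $M_0$, and $m_it_i\in\{0,M_0\}$ for every local vector of brick $i$.

Let $V$ have this basis as its columns. Each row of $V$ has $O(1)$ nonzero entries. Form $G$ from $\hat EV$ by deleting the brick rows, which vanish, and dividing the rows of $U$ by $M_0$. Then $G$ is integral with entries $O(N)$. If we delete its $d_C$ linking rows and its global columns, only zero columns and distinct columns of $U$ remain. By Laplace expansion along the deleted rows and columns, every subdeterminant of $G$ is $O((\hat nN)^{n_B+d_C})$.

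For (a), let $J$ be the support of a circuit. Then $G$ has a nontrivial kernel. Cramer's rule gives a nonzero integer kernel vector $\xi$ whose entries are bounded by subdeterminants of $G$. The vector $V\xi$ is a nonzero integer multiple of the circuit.

For (b), let $J$ be the support of $\zeta=(x,y_1,\dots,y_N,\mu)$, and put $b_i'=Bx+Ay_i\in\Z^{d_A}$. Choose one representative brick for each distinct $J_i$. Their equations form a solvable system with bounded size and coefficients. It has a solution supported in $J$ with common denominator $O(1)$. Let $x^0$ be its $x$-part. For every $i$, the representative of $J_i$ shows that $B(x-x^0)$ lies in the span of the columns $J_i$ of $A$. Hence $Ay=b_i'-Bx^0$ has a solution $y_i^0$ supported in $J_i$. These solutions can be chosen so that $q_0z^0$ is integral, where $z^0=(x^0,y_1^0,\dots,y_N^0)$ and $q_0$ is a constant.

Now $\zeta=(z^0,0)+V\xi$ for some $\xi$, and $q_0M_0G\xi$ is integral. The columns of $G$ are independent. By Cramer's rule we may take $q=q_0M_0|\delta|$ for a nonzero maximal subdeterminant $\delta$ of $G$. \eoproof

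Both risk models can be written with such a coupling. Let $\Psi(t)$ be $\rho(t)$ if \eqref{dom} holds, and $+\infty$ otherwise. When $\rho=0$ we assume $K\ge1$, adding a redundant constraint with integer data if necessary.

\begin{lemma}\label{network}
If $\rho=0$ or $K=0$, then there are $m_i$, a totally unimodular $U$ with $O(N^2)$ columns, and a separable convex $\psi$ such that
\[
\Psi(t)=\min\{\psi(\mu):U(m_1t_1,\dots,m_Nt_N,\mu)^\intercal=0\}.
\]
If $\rho=0$, then $\psi$ is the indicator function of a box, whose finite bounds are integers whenever the $a_k$ and $\beta_k$ are.
\end{lemma}

\boproof Let $K=0$. We use the well-known formula \cite{OT}
\begin{equation}\label{top}
\topp_j(t)=\min_{\eta\in\R}\Big(j\eta+\sum_iw_i(t_i-\eta)_+\Big).
\end{equation}
Take $m_i=1$, the totally unimodular system $t_i-\eta_j-\mu_{ij}=0$, and the function $\psi=\sum_j\gamma_j\big(j\eta_j+\sum_iw_i(\mu_{ij})_+\big)$.

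Let $\rho=0$. Put $\varphi(0)=0$ and $\varphi(s)=\min_k(\beta_k+a_ks)$ for $s=1,\dots,\Omega$. Then \eqref{dom} says that $\sum_{i\in S}w_it_i\le\varphi(w(S))$ for all $S\subseteq[N]$, where $w(S)=\sum_{i\in S}w_i$. Since all $\beta_k\ge0$, the sequence $\varphi$ is concave. Therefore
\[
\varphi(s)=\alpha s+\sum_{j=1}^{\Omega-1}\kappa_j\min\{s,j\},
\]
with $\alpha=\varphi(\Omega)-\varphi(\Omega-1)$ and $\kappa_j=2\varphi(j)-\varphi(j-1)-\varphi(j+1)\ge0$.

Consider the bipartite network with supplies $j\kappa_j$, demands $w_i(t_i-\alpha)_+$, and capacity $w_i\kappa_j$ on the arc from $j$ to $i$. By the max-flow min-cut theorem, the demands can be met if and only if every set $S$ has demand at most $\sum_j\kappa_j\min\{w(S),j\}$. This bound is monotone in $S$, so the positive parts in the demands may be dropped, and the condition is \eqref{dom}. Thus \eqref{dom} is equivalent to the solvability of
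\[
w_it_i=\nu_i+\sum_j\mu_{ij},\quad \sum_i\mu_{ij}=\sigma_j,\quad
\nu_i\le\alpha w_i,\quad 0\le\mu_{ij}\le w_i\kappa_j,\quad \sigma_j\le j\kappa_j.
\]
With $m_i=w_i$, the equations form a network system. \eoproof

{\bf Proof of Theorem \ref{structure}(a).} Let $\bar z$ be optimal for the relaxation. Among the optimal solutions of (P), let $z$ be closest to $\bar z$ in the $\ell_1$-norm. Extend them to $\bar\zeta$ and $\zeta$ by minimizers $\mu$ from Lemma \ref{network}. Let $\Phi$ be the sum of $f$, $\psi$ and the indicator function of the bounds on $z$.

Decompose $\bar\zeta-\zeta\in\ker\hat E$ by (F1). Suppose that a term $\lambda c$ has $\lambda\ge1$ and a nonzero $z$-part. Optimality of $\bar z$ gives $\Phi(\bar\zeta-c)\ge\Phi(\bar\zeta)$, so $\Phi(\zeta+c)\le\Phi(\zeta)$ by (F2). As $c$ is integral, the $z$-part of $\zeta+c$ is an optimal solution of (P) closer to $\bar z$. This is a contradiction. Hence $\|z-\bar z\|_\infty\le\hat n\Gamma$, and $\hat n=O(N^2)$. \eoproof

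We turn to Theorem \ref{structure}(b). There are at most $(qR+1)^{n_B}$ candidates for $x$. We construct a family for each of them and take the union, so let $x$ be fixed. Let $Y_i$ be the set of all $y\in\frac1q\Z^{n_A}$ that satisfy the equations, bounds and integrality conditions of brick $i$. Then $|Y_i|\le(qR+1)^{n_A}$.

Let $l_i^t$ be the lower bound on $t_i$. Define $\tilde f_i(y)$ as the part of $f$ belonging to brick $i$, plus $\varepsilon(t(y)-l_i^t)^2$, where $\varepsilon=1/(q(NR^2+1))$. On $\frac1q\Z^n$ the function $f+\rho$ takes values in $\frac1q\Z$. So every minimizer of $\sum_i\tilde f_i+\rho$ is also a minimizer of $f+\rho$ for this $x$. Assume that $x$ has a feasible extension, and let $y_1,\dots,y_N$ be such a minimizer, with outcomes $t_1,\dots,t_N$.

Let $g\ge1$ be an integer bound on the entries of the circuits of $A$. Put
\[
M=(gW)!,\qquad L=2n_AM.
\]
A \emph{step} for brick $i$ is a vector $h=\frac{M}{w_it(c)}\,c$, where $c$ is a circuit of $A$ with $t(c)>0$. Steps are integral and satisfy $Ah=0$ and $w_it(h)=M$. They all belong to one set of constant size.

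\begin{lemma}\label{step}
If $y,y'\in Y_i$ and $t(y')\ge t(y)+L$, then there is a step $h$ for brick $i$ with $y+h,\ y'-h\in Y_i$ and
\[
\tilde f_i(y+h)-\tilde f_i(y)<\tilde f_i(y')-\tilde f_i(y'-h).
\]
\end{lemma}

\boproof Decompose $y'-y\in\ker A$ by (F1). Some term $\lambda c$ has outcome at least $L/n_A=2M$. The step $h$ obtained from $c$ satisfies $h\sqsubseteq y'-y$, so both new points lie in $Y_i$. Now apply (F2). The quadratic term makes the inequality strict, because $0<t(h)<t(y')-t(y)$. \eoproof

Suppose that $t_j\ge t_i+L$, and that $h$ and $h'$ are steps for bricks $i$ and $j$ with $y_i+h\in Y_i$ and $y_j-h'\in Y_j$. Replacing $(y_i,y_j)$ by $(y_i+h,y_j-h')$ is called a \emph{transfer}. Its \emph{effect} is $D(h-h')$, and its \emph{cost} is the change in $\tilde f_i+\tilde f_j$.

For a convex function $\chi:\R\to\R$, a transfer changes $w_i\chi(t_i)+w_j\chi(t_j)$ by
\[
M\left(\frac{\chi(t_i+M/w_i)-\chi(t_i)}{M/w_i}-\frac{\chi(t_j)-\chi(t_j-M/w_j)}{M/w_j}\right)\le0,
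\]
since the first interval lies to the left of the second. So transfers preserve \eqref{dom}, and by \eqref{top} they do not increase $\rho$. They may violate the linking rows. The next lemma shows that these rows can be priced out, once a bounded number of bricks is set aside.

\begin{lemma}\label{prices}
There are a constant $k_0$ and a set $\Lambda\subseteq\mathbb Q^{d_C}$, computable in time polynomial in $N,R,q$ and the encoding length without knowing $y_1,\dots,y_N$, with the following property. For some $\lambda\in\Lambda$ and some $X\subseteq[N]$ with $|X|\le k_0$, every transfer between bricks outside $X$ with effect $\delta$ has cost at least $\lambda^\intercal\delta$.
\end{lemma}

\boproof All effects belong to a set $\mathcal D$ of constant size. Let $k_1\ge1$ be an integer bound on the entries of the circuits of the matrix with column set $\mathcal D$. Go through the $\delta\in\mathcal D$ in any order. For each, select $k_1$ times, or as often as possible, a cheapest transfer with effect $\delta$ among those that involve no brick of a previously selected transfer. Let $X$ be the set of bricks involved in the selected transfers. Then $|X|\le k_0:=2k_1|\mathcal D|$.

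Let $\mathcal D'$ be the set of effects of transfers that avoid $X$. For $\delta\in\mathcal D'$, let $c_\delta$ be the least cost of such a transfer. That transfer was available throughout the selection. Hence $k_1$ transfers with effect $\delta$ and cost at most $c_\delta$ were selected.

We claim that the system $\lambda^\intercal\delta\le c_\delta$, $\delta\in\mathcal D'$, is solvable. Otherwise Farkas' lemma gives $\nu\ge0$, supported in $\mathcal D'$, with $\sum\nu_\delta\delta=0$ and $\sum\nu_\delta c_\delta<0$. By (F1) we may take $\nu$ to be a circuit, so that $\nu_\delta\in\{0,\dots,k_1\}$. Perform $\nu_\delta$ of the selected transfers with effect $\delta$, for all $\delta$. They involve disjoint pairs of bricks and their effects cancel. The result is feasible and has a smaller value of $\sum_i\tilde f_i+\rho$, a contradiction.

A minimal face of the solution set is an affine space defined by at most $d_C$ equations $\lambda^\intercal\delta=c_\delta$. Each pair $(\delta,c_\delta)$ is determined by two indices $i,j$, a point of $Y_i$, a point of $Y_j$ and two steps. So these equations belong to a known list of polynomial length. Let $\Lambda$ contain one solution of every solvable system of at most $d_C$ equations from this list. \eoproof

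{\bf Proof of Theorem \ref{structure}(b).} For $\lambda\in\Lambda$ put $F_i(y)=\tilde f_i(y)-\lambda^\intercal Dy$. For $y\in Y_i$ and $v\in\Z$ define
\begin{align*}
p_i(y)&=\max\{F_i(y)-F_i(y-h):h\text{ a step for brick }i,\ y-h\in Y_i\},\\
\theta_i(v)&=\min\{p_i(y):y\in Y_i,\ t(y)\ge v\},
\end{align*}
where $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$. Thus $p_i(y)$ is the largest saving from one step down, and $\theta_i$ is nondecreasing.

Let $\F$ consist of all sets that differ in at most $k_0$ elements from a set
\[
\{i:\theta_i(v)\le\pi\},\qquad\lambda\in\Lambda,\quad v\in\Z,\quad\pi\in[-\infty,\infty).
\]
For each $\lambda$, the vector $(\theta_i(v))_i$ takes at most $1+\sum_i|Y_i|$ values as $v$ varies. Each value gives at most $N+1$ sets. So $\F$ can be computed within the stated time.

Now take $\lambda$ and $X$ from Lemma \ref{prices}, and put
\begin{align*}
\pi(v)&=\max\{p_j(y_j):j\notin X,\ t_j\ge v\},\\
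S(v)&=\{i\notin X:\theta_i(v)\le\pi(v)\}\cup\{i\in X:t_i\ge v\}.
\end{align*}
Then $S(v)\in\F$. Since $\pi$ is nonincreasing, $S(v+1)\subseteq S(v)$. The two remaining inclusions are clear for $i\in X$, so let $i\notin X$.

If $t_i\ge v$, then $\theta_i(v)\le p_i(y_i)\le\pi(v)$, and so $i\in S(v)$.

If $t_i\le v-L$, consider any $y'\in Y_i$ with $t(y')\ge v$. Let $h$ be the step that Lemma \ref{step} gives for $y_i$ and $y'$. For every $j\notin X$ with $t_j\ge v$, and every step $h'$ for $j$ with $y_j-h'\in Y_j$, the pair $h,h'$ is a transfer outside $X$. Lemma \ref{prices} yields $F_i(y_i+h)-F_i(y_i)\ge F_j(y_j)-F_j(y_j-h')$. Therefore
\[
p_i(y')\ge F_i(y')-F_i(y'-h)>F_i(y_i+h)-F_i(y_i)\ge\pi(v).
\]
As $Y_i$ is finite and $\pi(v)<\infty$, we get $\theta_i(v)>\pi(v)$, also when there is no such $y'$. Hence $i\notin S(v)$. \eoproof

The family $\F$ makes a dynamic program possible.

\begin{lemma}\label{sweep}
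Suppose that $q=1$, or that $\rho=0$ and all $a_k$ are integers. Then ${\rm(P)}_q$ can be solved in time polynomial in $N,K,R,q$ and the encoding length.
\end{lemma}

\boproof Compute $\F$, enumerate $x$, and define $Y_i$ as above. The \emph{levels} $v_0>v_1>\dots>v_m$ are the integers between the bounds of some $t_i$, the numbers $\lceil a_k\rceil$, and one further integer $v_0$ that exceeds all of these by $L$. Thus $m\le N(R+1)+K$.

A \emph{sweep} starts with $S_0=\emptyset$ and has stages $r=1,\dots,m$. In stage $r$ it chooses $S_r\in\F$ with $S_r\supseteq S_{r-1}$. Then, for the bricks $i\in S_r\setminus S_{r-1}$ in increasing order, it chooses $y_i\in Y_i$ with
\[
v_r-L<t(y_i)<v_{r-1}.
\]
It must end with $S_m=[N]$. The optimal solution of Theorem \ref{structure}(b) is produced by a sweep, namely with $S_r=S(v_r)$. So it suffices to find a best sweep that satisfies the linking rows and \eqref{dom}.

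Let $S$ be the set of bricks chosen at some moment of stage $r$. For $v\in\Z$ put
\[
\tail(S,v)=\sum_{i\in S:\ t_i\ge v}(w_i,\,w_it_i).
\]
The \emph{state} consists of $r$, $S_r$, $S$, the sum $\sum_{i\in S}y_i$, and the pairs $\tail(S,v)$ for $v_r-L\le v\le v_r$. Every brick in $S$ has outcome above $v_r-L$. Hence the state determines $\tail(S,v)$ for all $v\le v_r$. It can therefore be updated when a brick is added and when a new stage begins.

The number of states is polynomial. There are at most $m|\F|^2(N+1)$ triples $(r,S_r,S)$. Given $S$, the sum $\sum_{i\in S}y_i$ has at most $(qNR+1)^{n_A}$ values, and $\tail(S,v_r-L)$ has at most $q\Omega R+1$. Each of the $L$ differences $\tail(S,v)-\tail(S,v+1)$ is a pair $(\omega,\tau)$ with $\omega\in\{0,\dots,\Omega\}$ and $\tau-v\omega\in[0,\Omega]\cap\frac1q\Z$.

Bricks chosen after stage $r$ have outcomes below $v_r$. So at the end of stage $r$ the state contains $(\omega_r,\tau_r):=\tail([N],v_r)$. Let $v_r=\lceil a_k\rceil$. By hypothesis no outcome lies strictly between $a_k$ and $v_r$. The $k$th constraint of \eqref{dom} therefore reads $\tau_r-a_k\omega_r\le\beta_k$, and we discard states that violate it. The linking rows are checked in the final state, using $\sum_iy_i$.

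The function $f$ is additive along a sweep. If $\rho\ne0$, then $q=1$, every outcome is a level, and
\[
\topp_j(t)=jv_m+\sum_{r=1}^{m-1}(v_r-v_{r+1})\min\{j,\omega_r\}.
\]
So $\rho$ is additive as well. A best sweep is thus a shortest path in an acyclic graph of polynomial size. \eoproof

{\bf Proof of Theorem \ref{main}.} The continuous relaxation is a linear program in $z$, the variables of Lemma \ref{network}, and epigraph variables for the piecewise linear terms. Its inequalities have polynomial encoding length and can be separated using the oracle. The ellipsoid method \cite[Theorem 6.4.9]{GLS} therefore proves infeasibility or finds an exact optimum $\bar z$ in polynomial time. By Theorem \ref{structure}(a), we may shrink $[l,u]$ to an integral box around $\bar z$ with $R=N^{O(1)}$. In cases (a) and (c), Lemma \ref{sweep} with $q=1$ completes the proof.

In case (b), consider an optimal solution, if there is one. Fix its integer coordinates, and confine every other coordinate of $z$ to an interval between consecutive integers that contains its value. Add the network system of Lemma \ref{network}. We obtain a polytope with equation matrix $\hat E$, integral right-hand side and integral bounds, on which $f$ is linear. At an optimal vertex, the coordinates strictly between their bounds belong to independent columns, and all others are integers. By Lemma \ref{circuits}(b), this vertex has a common denominator $q\le\Gamma$. So we solve ${\rm(P)}_q$ for $q=1,\dots,\Gamma$ by Lemma \ref{sweep} and return the best solution. \eoproof

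It remains to prove the hardness results. Write $G(a)=\sum_iw_i(t_i-a)_+$. We first note that every system \eqref{dom} comes from a benchmark. Add a redundant pair $(a_k,\beta_k)$ with $\beta_k=0$. Let $G_0$ be the function whose epigraph is the convex hull of the points $(a_k,\beta_k)$, plus the cone spanned by $(1,0)$ and $(-1,\Omega)$. Since $G$ is convex with slopes in $[-\Omega,0]$, condition \eqref{dom} is equivalent to $G\le G_0$. Moreover, $G_0(a)=\Omega\,\Ex(T_0-a)_+$ for a finitely supported $T_0$, whose distribution is given by the changes of slope of $G_0$.

For integers $P\ge1$ and $s\ge0$, \emph{bin} $s$ is the set $\{sP,\dots,sP+P-1\}$. An outcome $t$ in this bin has \emph{offset} $t-sP$. The \emph{weight} of a bin is the total weight of the bricks whose outcomes lie in it. Its \emph{load} is the weighted sum of their offsets.

\begin{lemma}\label{bins}
Let all outcomes lie in bins $0,\dots,m$. Suppose that each outcome is confined to one bin or takes only two known values. Given nonnegative integer targets for the weights and loads of all bins, one can construct, in time polynomial in $m$ and the encoding length, a system \eqref{dom} and an affine function $\ell(t)$ such that $\ell\ge0$ whenever \eqref{dom} holds, and the targets are met if and only if \eqref{dom} holds and $\ell=0$.
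\end{lemma}

\boproof If the bins have weights $\omega_s$ and loads $\tau_s$, then
\[
G(sP)=\sum_{s'\ge s}\big(\tau_{s'}+(s'-s)P\omega_{s'}\big),\qquad G(sP-1)=G(sP)+\sum_{s'\ge s}\omega_{s'}.
\]
These values determine all $\omega_s$ and $\tau_s$. Take the numbers $sP$ and $sP-1$ as the $a_k$. Let $\beta_k$ be the values that the formulas give for the targets, and put $\ell=\sum_k(\beta_k-G(a_k))$. Each term $(t_i-a_k)_+$ is affine on every bin, and on every set of two values. \eoproof

{\bf Proof of Theorem \ref{hard}.} Below, constants inside a brick are variables fixed by their bounds, and objectives are scaled to be integral.

(a) We reduce from exact cover by $3$-sets \cite{GJ}. For each triple $Q$ and each $e\in Q$, take binary variables $\xi'_Q$ and $\xi_{Q,e}$. An exact cover exists if and only if
\[
3\xi'_Q+\sum_{e\in Q}\xi_{Q,e}=3\ \text{ for all }Q,\qquad\sum_{Q\ni e}\xi_{Q,e}=1\ \text{ for all }e
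\]
is solvable. Use one brick per variable, and let $P=4$. Its first outcome lies in a bin assigned to $Q$, with offset $3\xi'_Q$ or $\xi_{Q,e}$. The second outcome of $\xi_{Q,e}$ lies in a bin assigned to $e$, with offset $\xi_{Q,e}$. The second outcome of $\xi'_Q$ is constant, in an extra bin. All these bricks have the form $t=c+\xi+3\xi'$, $t'=c'+\xi$. The weights of the bins are known, and the equations prescribe their loads. Apply Lemma \ref{bins} to both outcomes and minimize the sum of the two affine functions.

(b) We use the encoding of 3-SAT by incongruences \cite{SM}, which also underlies the hardness proof in \cite{Eiben}. Assign the first primes to the variables, and let $Q$ be their product. Modulo each prime, forbid all residues except $0$ and $1$. For each clause, forbid the falsifying residue modulo the product of its primes. We get polynomially many conditions $x\not\equiv r\pmod p$ on an integer $0\le x<Q$, where $0\le r<p\le Q$ and $p$ is polynomially bounded.

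Such a condition holds if and only if $x+s+pk=r+2Q$ has a solution with $1\le s\le p-1$ and $0\le k\le3Q$. Give it a bin with $P=5Q+1$ and three bricks. Their offsets are $x$, $Q+s$ and $2Q+k$, and their weights are $1$, $1$ and $p$. The equation then prescribes the load of the bin, and Lemma \ref{bins} applies. All bricks have the form $t=c+y'$, $y'+y''=x$, where the bounds either fix $y''=0$ or leave it unrestricted in effect.

(c) In the preceding construction, replace each brick of weight $p$ by a group of $p$ bricks of weight $1$, each with its own variable $k$. Choose all $\gamma_j=2$, so that
\[
\rho(t)=(N+1)\sum_it_i+\sum_{i<i'}|t_i-t_{i'}|.
\]
Two bricks that are not in a common group have disjoint outcome ranges, so their term is linear. Hence there is an affine $f$ for which $f+\rho$ equals $\ell$ plus the sum of $|t_i-t_{i'}|$ over the pairs within groups. On the feasible set, this vanishes if and only if the targets are met and each group has a common value.

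(d) Given integers $c_1,\dots,c_N$ with sum $0$, it is NP-hard to decide whether exactly $N/2$ of them have sum $0$. This is the partition problem with equal cardinalities \cite{GJ}, after an affine change of the numbers.

For first order, let $T_0$ be uniform on the list $c$. Use two linking rows to force both $\sum_{i\le N/2}t_i=0$ and $\sum_{i>N/2}t_i=0$. For this, write $t=t'+t''$ in each brick and fix one summand at zero. Dominance says that the sorted vector $t$ is at most the sorted vector $c$. The sums agree, so the feasible $t$ are the permutations of $c$ that solve the partition problem.

For third order, let $t_i=c_i+\epsilon_i$ with $\epsilon_i=\pm1$, and impose the linking row $\sum_it_i=0$. Put $V=1+\frac1N\sum_ic_i^2$ and $H=2+\max_i|c_i|$. Let $T_0$ take the values $H$ and $-V/H$ and have mean $0$, so that $\Ex T_0^2=V$. We claim that dominance holds if and only if $\Ex T^2\le V$.

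Necessity follows by taking $a$ below all values of $T$ and $T_0$. For sufficiency, the cases $a\ge H$ and $a\le-V/H$ are immediate. For the other $a$, the quadratic
\[
s\mapsto\left(\frac{H-a}{H+V/H}\right)^2(s+V/H)^2
\]
is at least $(s-a)_+^2$ for $s\le H$, with equality at both values of $T_0$. Taking expectations proves the claim.

Finally, $\Ex T^2\le V$ means $\sum_ic_i\epsilon_i\le0$, and the linking row means $\sum_i\epsilon_i=0$. So the maximum of $\sum_ic_i\epsilon_i$ is $0$ if and only if the partition exists.

(e) Given vectors in $\Z_+^d$ and a target in $\Z_+^d$, all in unary, it is W[1]-hard with parameter $d$ to decide whether some subset sums to the target \cite{GKO}. Let $Q\ge1$ bound the entries. Give each vector $Qd$ consecutive positions in $\{1,\dots,m\}$, where $m$ is the total number of positions. Position $s$ serves coordinate $s\bmod d$. Choose marks $\epsilon_s\in\{0,1\}$ so that each entry of each vector equals the number of its marked positions that serve this coordinate.

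Take binary variables $\xi_s,\xi'_s$ and integers $0\le\sigma_s\le m$, and number the following equations by $2s$ and $2s+1$:
\[
2\xi_s-\xi_{s+1}-\xi'_s=0,\qquad\sigma_{s-d}+\epsilon_s\xi'_s-\sigma_s=0.
\]
At the last position of a vector, the first equation is replaced by $\xi_s-\xi'_s=0$. We put $\sigma_s=0$ for $s\le0$, and the last $d$ of the $\sigma_s$ are constants equal to the target coordinates. Equations $0$ and $1$ are empty. The even equations force all $\xi_s,\xi'_s$ of one vector to agree, and the odd ones add up the chosen vectors. So the system is solvable if and only if the subset exists.

Write each nonconstant $\sigma_s$ as a sum of $m$ binary variables. Now every variable $\xi$ is binary and occurs in at most two equations $r<r'$, with coefficients $-e\in\{0,-1\}$ and $e'\in\{0,1,2\}$. Here $(r,r')$ is $(2s-2,2s)$ for $\xi_s$, $(2s,2s+1)$ for $\xi'_s$, and $(2s+1,2s+2d+1)$ for the summands of $\sigma_s$.

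Let $P=3$. Represent $\xi$ by a brick with outcome $3r+e$ if $\xi=0$, and $3r'+e'$ if $\xi=1$. It adds $e(1-\xi)$ to the load of bin $r$ and $e'\xi$ to the load of bin $r'$. So the equations say exactly that the loads take certain nonnegative target values.

To control the weights, let $n'$ be the number of bricks so far. For each pair of consecutive bins $r,r+1$, add $n'$ dummy bricks with outcome $3r$ or $3r+3$. They do not affect the loads. As target weights, take those that occur when all variables are $0$ and all dummies are high. Every assignment of the variables can meet these targets: for each $r$, lower as many dummies from bin $r+1$ to bin $r$ as there are variable bricks that have crossed this boundary upwards.

The two outcomes of any brick differ by $2,3,6,7,8$ or $6d$. Hence every brick has the form
\[
t=c+2\eta_1+3\eta_2+6\eta_3+7\eta_4+8\eta_5+6d\,\eta_6,
\]
with one $\eta_j$ binary and the others fixed at zero. This is the stated matrix $A$, and Lemma \ref{bins} completes the reduction. \eoproof

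\end{document}
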